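\documentclass[12pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\asc}{asc}
\DeclareMathOperator{\des}{des}
\DeclareMathOperator{\dasc}{dasc}
\DeclareMathOperator{\ddes}{ddes}
\DeclareMathOperator{\pk}{pk}
\DeclareMathOperator{\vl}{vl}
\DeclareMathOperator{\stat}{stat}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\occ}{occ}

\begin{document}

\title{Limiting Distributions of Statistics over Arbitrary Pattern Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which limiting distributions ascents, descents, double ascents, double descents, peaks, and valleys can have when any set of patterns may be forbidden. For the first four statistics, every distribution can be approximated. For peaks and valleys there is an absolute threshold $p^*$. Over classes with a growth rate, the limiting distributions of the number of peaks per entry are, up to closure, exactly the probability measures on $[0,p^*]$, and $0.401<p^*<0.447$. So forbidding patterns can raise the typical number of peaks well above the $n/3$ of an unrestricted permutation, but cannot bring it near the $n/2$ of an alternating one. We also show that the peak density is positive for every single pattern of length at least 3, and that it is close to $1/3$ when the pattern is a direct sum of many short patterns.
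\end{abstract}

\section{Introduction}

Write $\Sy_n$ for the set of permutations of $\{1,\dots,n\}$. If $w$ is a word of distinct real numbers, then $\red(w)$ is the permutation with the same relative order. A permutation $\sigma$ \emph{contains} the pattern $\rho$ if one of its subsequences reduces to $\rho$, and \emph{avoids} $\rho$ if none does. For instance, $41532$ contains $231$ because $\red(453)=231$. Given a nonempty set $B$ of patterns, finite or infinite, let $\Sy_n(B)$ consist of the members of $\Sy_n$ that avoid all of them. The union $\C$ of the sets $\C_n=\Sy_n(B)$ is a \emph{pattern class}. Equivalently, $\C$ is closed under deleting entries and is not the set of all permutations. Its \emph{basis} is the set of minimal permutations outside it. The \emph{upper growth rate} of $\C$ is $\limsup|\C_n|^{1/n}$, and we call it the \emph{growth rate} when the limit exists. All classes below are assumed to be infinite.

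We need two constructions. The \emph{direct sum} $\sigma\oplus\sigma'$ places $\sigma'$ to the right of $\sigma$ and above it. A class is \emph{sum closed} if it contains the direct sum of any two of its members. The \emph{juxtaposition} of $r$ classes consists of the permutations that can be cut into $r$ consecutive, possibly empty, factors, with the $i$th factor reducing to a member of the $i$th class.

Record the steps of $\sigma\in\Sy_n$ as a word of length $n-1$, with $U$ for an increase and $D$ for a decrease. The numbers of ascents, descents, double ascents, double descents, peaks, and valleys, written
\[
\asc,\quad \des,\quad \dasc,\quad \ddes,\quad \pk,\quad \vl,
\]
count the factors $U$, $D$, $UU$, $DD$, $UD$, and $DU$ respectively. Reversal exchanges $\asc$ with $\des$ and $\dasc$ with $\ddes$, while complementation exchanges $\pk$ with $\vl$. Peaks and valleys alternate, so
\begin{equation}\label{E:double}
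\dasc(\sigma)+\ddes(\sigma)=n-2\pk(\sigma)+O(1).
\end{equation}
Deleting an entry of $\sigma$ removes one letter from its word of steps. It therefore lowers $\pk$ by at most 1.

Bukata, Kulwicki, Lewandowski, Pudwell, Roth, and Wheeland \cite{BKLPRW} studied these six statistics when $B$ consists of one or two patterns of length 3. Here we let $B$ vary freely and ask which distributions can appear at all. Call a probability measure a \emph{limit law} of a statistic $\stat$ if, for some class $\C$ with a growth rate, it is the weak limit along some sequence of lengths $n$ of the distribution of $\stat(\sigma)/n$, with $\sigma$ uniform in $\C_n$.

\begin{theorem}\label{T:main}
\leavevmode
\begin{enumerate}
\item[(a)] For each of $\asc$, $\des$, $\dasc$, and $\ddes$, the weak closure of the set of limit laws consists of all probability measures on $[0,1]$.
\item[(b)] There is a constant $p^*$ such that, for each of $\pk$ and $\vl$, the weak closure of the set of limit laws consists of all probability measures on $[0,p^*]$. Moreover,
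\[
0.4013\ldots=\alpha\ \le\ p^*\ \le\ \frac{4+\tanh(1/2)}{10}=0.4462\ldots,
\]
where $\alpha$ is the explicit constant of Lemma \ref{L:alpha}.
\end{enumerate}
\end{theorem}

By \eqref{E:double}, more than a tenth of the entries of a typical member of any class with a growth rate lie in the middle of a double ascent or a double descent. We do not determine the exact value of $p^*$.

Table \ref{Tab:results} collects our results. Section \ref{S:history} reviews earlier work and states the results that we quote. Section \ref{S:peaks} proves both bounds on $p^*$, the lower one with classes that have finite bases. Section \ref{S:many} completes the proof of Theorem \ref{T:main}, and Section \ref{S:one} treats a single forbidden pattern.

\begin{table}[hbt]
\begin{center}
\small
\begin{tabular}{|l|c|c|c|c|}
\hline
Patterns avoided & $\asc,\des$ & $\dasc,\ddes$ & $\pk,\vl$ & Source\\ \hline
none & $1/2$ & $1/6$ & $1/3$ & (known)\\ \hline
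one of length 3 & $1/4,\,1/2,\,3/4$ & $0,\,1/4,\,1/2$ & $1/4$ & (known)\\ \hline
arbitrary set & $[0,1]$ & $[0,1]$ & $[0,p^*]$ & Thm.\ \ref{T:main}\\ \hline
one of length $\ge3$ & in $(0,1)$ & sum $>0.107$ & in $(0,0.447)$ & Prop.\ \ref{P:floor}\\ \hline
one long sum of short ones & near $1/2$ & near $1/6$ & near $1/3$ & Prop.\ \ref{P:sums}\\ \hline
\end{tabular}
\end{center}
\caption{Limiting values of $\stat/n$}
\label{Tab:results}
\end{table}

\section{History}\label{S:history}

\subsection{Exact Distributions}

Barnabei, Bonetti, and Silimbani \cite{BBS} found the distribution of descents over $\Sy_n(123)$. Baxter \cite{Baxter} showed how to compute such distributions whenever a class has a finite enumeration scheme. Bukata et al.\ \cite{BKLPRW} obtained the generating function for peaks over $\Sy_n(321)$ and treated all pairs of patterns of length 3. In each of their infinite classes, the peak density $\pk/n$ tends to $0$ or to $1/4$. For longer patterns, Zhou and Yan \cite{ZY} gave infinite families of pairs of classes over which the peak set is equidistributed.

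\subsection{Limit Laws and Alternating Permutations}

The longest alternating subsequence of $\sigma$ has length $2\pk(\sigma)+O(1)$. For one pattern of length 3, its distribution was studied by Firro, Mansour, and Wilson \cite{FMW} and its large deviations by Pinsky \cite{Pinsky}. Lewis \cite{Lewis} enumerated alternating permutations that avoid certain patterns of length 4.

The work closest to ours is that of Borga \cite{Borga1,Borga2}, who proved laws of large numbers and central limit theorems for consecutive patterns in several classes with a known structure. Borga and Penaguiao \cite{BP} studied the densities of consecutive patterns attained by \emph{some} long member of a class. Our question concerns \emph{typical} members, and its answer is different: many classes contain long alternating permutations, but no limit law of $\pk$ reaches $1/2$. We know of no earlier bound of this kind that holds for all classes, or for all single patterns.

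\subsection{Growth Rates}

We use the following published results.
\begin{enumerate}
\item[(G1)] For each pattern $\rho$ there are constants $c_\rho$ and $K_\rho$ with the following properties. An $N\times N$ zero-one matrix that avoids the permutation matrix of $\rho$ has at most $c_\rho N$ ones, and there are at most $K_\rho^N$ such matrices. In particular, upper growth rates are finite (Marcus and Tardos \cite{MT}, Klazar \cite{Klazar}).
\item[(G2)] A sum closed class has a growth rate $L$, and $|\C_n|\le L^n$ for all $n$. The same holds for the class avoiding one pattern $\rho$, whose growth rate we denote by $L(\rho)$. This is the supermultiplicativity argument of Arratia \cite{Arratia}.
\item[(G3)] $L(12\cdots r)=(r-1)^2$ (Regev \cite{Regev}).
\item[(G4)] There is an interval of positive length in which every number is the growth rate of a sum closed class (Vatter \cite{Vatter}).
\end{enumerate}

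\section{Peaks}\label{S:peaks}

For a class $\C$ and a real number $t$, put
\[
P_n(t)=\sum_{\sigma\in\C_n}e^{t\pk(\sigma)},\qquad
\lambda(t)=\limsup_{n\to\infty}\frac1n\log P_n(t).
\]

\subsection{An Upper Bound for Every Class}

\begin{theorem}\label{T:upper}
Let $\C$ be a class with upper growth rate $L$, and put
\[
b(t)=\frac{4+\tanh\big((1+t)/2\big)}{10}.
\]
Then, for all $t\ge0$,
\[
\lambda(t)\le\log L+\int_0^t b(y)\,dy.
\]
Consequently, for each $x>b(0)$ there is a $\delta>0$, independent of $\C$, such that for all large $n$ at most $((1-\delta)L)^n$ members of $\C_n$ have $xn$ or more peaks.
\end{theorem}

We will read a random member of the class from left to right, predicting at each step whether the next two entries increase. If peaks are very frequent, this prediction must swing widely at most steps. On the other hand, reading an entry can only shrink the set of possible continuations, and this limits the total swing. Passing to words of real numbers of random length is the standard device of Poissonization. Using volumes to study a family closed under deletion is in the spirit of Bollob\'as and Thomason \cite{BT}.

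Fix $t\ge0$ and $z>0$. Let $\mathcal W$ be the set of finite words of distinct letters from $[0,z]$ whose reductions lie in $\C$. We integrate over words using Lebesgue measure at each length, and give the empty word mass 1. The words with a given reduction of length $n$ have volume $z^n/n!$, so
\[
Z=Z_t(z):=\int_{\mathcal W}e^{t\pk(w)}\,dw=\sum_{n\ge0}P_n(t)\frac{z^n}{n!}.
\]
This series converges for all $z$ by (G1). Let $X=X_1\cdots X_N$ be a random member of $\mathcal W$ with density $e^{t\pk(w)}/Z$. Its length $N$ has finite mean.

For a word $u$, define the weight of its continuations by
\[
W(u)=\int_{\{v\,:\,uv\in\mathcal W\}}e^{t\pk(uv)}\,dv.
\]
Write $W=W_++W_-$, where $W_+$ is the contribution of the words $v$ that have at least two letters and satisfy $v_1<v_2$. If $a$ is a letter and $uav\in\mathcal W$, then $uv\in\mathcal W$ and $\pk(uav)\le\pk(uv)+1$. Hence
\begin{equation}\label{E:mono}
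W_+(ua)\le e^tW_+(u)\qquad\text{and}\qquad W_-(ua)\le e^tW_-(u).
\end{equation}
For $0\le i\le N$, let $u_i=X_1\cdots X_i$. Our prediction after reading $i$ letters is
\[
M_i=\frac{W_+(u_i)-W_-(u_i)}{W(u_i)}.
\]
The next two lemmas bound its total swing from both sides.

\begin{lemma}\label{L:swingupper}
For $0<\varepsilon<1/2$,
\[
(1-2\varepsilon)\,\E\sum_{i=0}^{N-1}|M_{i+1}-M_i|
\le 2\,\E[N]\,\tanh\left(\frac t2+\frac{\log(Z/\varepsilon)}{2\,\E[N]}\right).
\]
\end{lemma}

\begin{proof}
Let $V_\pm=(1-\varepsilon)W_\pm+\varepsilon W_\mp$. These functions also satisfy \eqref{E:mono}, and $\varepsilon W\le V_\pm\le W$. So the numbers
\[
c_i^\pm=t+\log V_\pm(u_i)-\log V_\pm(u_{i+1})\qquad(0\le i<N)
\]
are nonnegative. We have $W(u_0)=Z$, and the empty continuation gives $W(u_N)\ge1$. For either sign, the sum of the $c_i^\pm$ therefore telescopes to at most $tN+\log(Z/\varepsilon)$.

Put $\xi_i=\log\big(V_+(u_i)/V_-(u_i)\big)$. Then $|\xi_{i+1}-\xi_i|=|c_i^+-c_i^-|\le c_i^++c_i^-$, and so
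\begin{equation}\label{E:xi}
\sum_{i=0}^{N-1}|\xi_{i+1}-\xi_i|\le 2tN+2\log(Z/\varepsilon).
\end{equation}
Also $(1-2\varepsilon)M_i=\tanh(\xi_i/2)$. Among intervals of a given length, $\tanh$ increases most on the one centered at 0. Thus
\[
(1-2\varepsilon)|M_{i+1}-M_i|\le2\tanh\big(|\xi_{i+1}-\xi_i|/4\big).
\]
The operation $\E[N]^{-1}\,\E\sum_{i=0}^{N-1}$ is an average over pairs $(X,i)$, and $\tanh$ is increasing and concave on $[0,\infty)$. Jensen's inequality and \eqref{E:xi} now give the result.
\end{proof}

\begin{lemma}\label{L:swinglower}
With an absolute implied constant,
\[
\E\sum_{i=0}^{N-1}|M_{i+1}-M_i|\ge20\,\E[\pk(X)]-8\,\E[N]-O(1).
\]
\end{lemma}

\begin{proof}
For $i\ge1$, let $s_i=1$ if $i<N$ and $X_i<X_{i+1}$, and let $s_i=-1$ otherwise. On the event $N\ge i$, the number $M_i$ is the conditional expectation of $s_{i+1}$ given $u_i$. For $i\ge2$, the word $u_i$ determines $s_{i-1}$. Hence
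\begin{align*}
\E[\mathbf 1_{N\ge i}\,s_{i-1}M_i]&=\E[\mathbf 1_{N\ge i}\,s_{i-1}s_{i+1}],\\
\E[\mathbf 1_{N\ge i+1}\,s_{i-1}M_{i+1}]&=\E[\mathbf 1_{N\ge i+1}\,s_{i-1}s_{i+2}].
\end{align*}
Subtract these and sum over $i\ge2$. The terms with $i=N$ contribute $O(1)$, so
\begin{align*}
\E\sum_{i=0}^{N-1}|M_{i+1}-M_i|
&\ge\E\sum_{i=2}^{N-1}s_{i-1}(M_i-M_{i+1})\\
&=\E\sum_{i=2}^{N-1}(s_{i-1}s_{i+1}-s_{i-1}s_{i+2})+O(1).
\end{align*}
Let $d_i=1$ if $s_{i-1}=s_i$, and $d_i=0$ otherwise. The signs alternate wherever the $d_i$ vanish, so
\[
s_{i-1}s_{i+1}\ge1-2(d_i+d_{i+1}),\qquad
-s_{i-1}s_{i+2}\ge1-2(d_i+d_{i+1}+d_{i+2}).
\]
By \eqref{E:double}, $\sum_{i=2}^{N-1}d_i=N-2\pk(X)+O(1)$. The sum inside the last expectation is therefore at least
\[
2N-10\big(N-2\pk(X)\big)-O(1)=20\pk(X)-8N-O(1).\qedhere
\]
\end{proof}

It remains to choose $z$ so that $\log Z$ is at most about $\E[N]$. This is possible because $\C$ grows only exponentially, and the value of the growth rate cancels out.

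\begin{proof}[Proof of Theorem \ref{T:upper}]
Let $\Lambda=e^{\lambda(t)}$, so that $1\le\Lambda<\infty$. The formula for the exponential type of an entire function gives
\begin{equation}\label{E:type}
\limsup_{z\to\infty}\frac{\log Z_t(z)}{z}=e^{\lambda(t)}.
\end{equation}
Let $z\to\infty$ along a sequence that attains this limit superior. The function $\log Z_t(z)$ is convex in $\log z$, with derivative $\E[N]$. So for each fixed $\eta>0$,
\[
\E[N]\ge\frac{\log Z_t(z)-\log Z_t(e^{-\eta}z)}{\eta}
\ge\frac{1-e^{-\eta}}{\eta}\,\Lambda z-o(z).
\]
Since $\eta$ is arbitrary, $\E[N]\to\infty$ and $\log Z\le(1+o(1))\E[N]$.

Put $p=\E[\pk(X)]/\E[N]$. Combine Lemmas \ref{L:swingupper} and \ref{L:swinglower}, let $z\to\infty$ along our sequence, and then let $\varepsilon\to0$. We obtain
\[
20\limsup p-8\le2\tanh\big((1+t)/2\big),
\]
that is, $\limsup p\le b(t)$.

Now let $0\le s<t$. Since $pN-\pk(X)$ has mean zero, Jensen's inequality gives
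\[
\frac{Z_s(ze^{(t-s)p})}{Z_t(z)}=\E\big[e^{(t-s)(pN-\pk(X))}\big]\ge1.
\]
Applying \eqref{E:type} with $s$ in place of $t$, we get $\lambda(t)\le\lambda(s)+(t-s)b(t)$. Summing this over finer and finer partitions of $[0,t]$ proves the first assertion.

If $x>b(0)$, choose $t>0$ with $b(t)<x$. At most $e^{-txn}P_n(t)$ members of $\C_n$ have $xn$ or more peaks, and this is at most $L^ne^{-t(x-b(t))n+o(n)}$.
\end{proof}

\begin{cor}\label{C:alt}
In a class with upper growth rate $L$, the alternating permutations have upper growth rate at most $(1+1/e)^{-1/5}L<0.94L$.
\end{cor}

\begin{proof}
An alternating permutation has at least $n/2-1$ peaks, so the rate in question is at most $e^{\lambda(t)-t/2}$ for every $t\ge0$. Let $t\to\infty$ and use
\[
\int_0^\infty\Big(\frac12-b(t)\Big)dt=\int_0^\infty\frac{dt}{5(e^{1+t}+1)}=\frac15\log(1+1/e).\qedhere
\]
\end{proof}

\subsection{Classes with Many Peaks}

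The examples in \cite{BKLPRW} might suggest that avoiding patterns can only lower the peak density from $1/3$. To see that this is false, let
\[
G_M=\{\sigma:\ |\sigma|-\pk(\sigma)\le M\},
\]
where $|\sigma|$ is the length of $\sigma$. Let $\mathcal D_M$ consist of all direct sums of members of $G_M$.

\begin{theorem}\label{T:lower}
Each $\mathcal D_M$ is a sum closed class with a finite basis. For every $\varepsilon>0$ and all sufficiently large $M$, the proportion of its members of length $n$ with $|\pk(\sigma)/n-\alpha|\ge\varepsilon$ is exponentially small in $n$.
\end{theorem}

We first define $\alpha$. For $\tau>0$, let $\theta$ be the acute angle with $\sec^2\theta=e^\tau$. The classical generating function for peaks \cite{Entringer} reads
\[
\sum_{m\ge1}\frac{z^m}{m!}\sum_{\sigma\in\Sy_m}e^{\tau\pk(\sigma)}
=\frac{\tan(z\tan\theta)}{\tan\theta-\tan(z\tan\theta)}.
\]
Its only singularity of least modulus is a simple pole at $z=\theta/\tan\theta$. So, for fixed $\tau$,
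\begin{equation}\label{E:psi}
\sum_{\sigma\in\Sy_m}e^{\tau\pk(\sigma)}=m!\,e^{m\psi(\tau)+O(1)},
\qquad \psi(\tau)=\log\frac{\tan\theta}{\theta}.
\end{equation}
This also holds for $\tau=0$, with $\psi(0)=0$. The function $\psi$ is convex, being a limit of convex functions, and it is analytic for $\tau>0$. Its derivative
\[
\psi'(\tau)=\frac{1}{2\sin^2\theta}-\frac{\cot\theta}{2\theta}
\]
therefore increases strictly between its limiting values $1/3$ and $1/2$. For $0\le x\le1/2$, put
\[
I(x)=\sup_{\tau\ge0}\big(\tau x-\psi(\tau)\big),\qquad f(x)=-I(x)-\log(1-x).
\]
Since $\tau/2-\psi(\tau)=\log(\theta/\sin\theta)$ is bounded, $I$ is finite and continuous on $[0,1/2]$. It vanishes on $[0,1/3]$, and $I'(\psi'(\tau))=\tau$.

\begin{lemma}\label{L:alpha}
The equation $\tau(1-\psi'(\tau))=1$ has exactly one positive solution $\tau_0$. The number $\alpha=\psi'(\tau_0)$ is the only point at which $f$ attains its maximum.
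\end{lemma}

\begin{proof}
The function $f$ increases on $[0,1/3]$. At $x=\psi'(\tau)$, its derivative has the sign of $1-\tau(1-\psi'(\tau))$. This is positive for $\tau\le3/2$ and negative for $\tau\ge2$. For $3/2\le\tau\le2$ we have $\theta>1$, so
\[
\psi''(\tau)=\frac{\cot\theta}{4}\left(\frac{\csc^2\theta}{\theta}
+\cot\theta\Big(\frac1{\theta^2}-2\csc^2\theta\Big)\right)
<\frac{\cot 1\,\csc^2 1}{4}<\frac14.
\]
On this interval the derivative of $\tau(1-\psi'(\tau))$ is $1-\psi'(\tau)-\tau\psi''(\tau)>0$. So the sign changes exactly once.
\end{proof}

Numerically, the solution has $\theta=1.122\ldots$ and $\alpha=0.4013\ldots$.

\begin{proof}[Proof of Theorem \ref{T:lower}]
Deleting an entry cannot increase $|\sigma|-\pk(\sigma)$. So $G_M$ is closed under deletion, and hence so is $\mathcal D_M$. The members of $G_M$ have length at most $2M-1$.

A basis element of $\mathcal D_M$ is not a direct sum of shorter permutations, so its inversion graph is connected. Deleting a leaf of a spanning tree keeps this graph connected. The resulting permutation lies in $\mathcal D_M$ and is not a direct sum, so it lies in $G_M$. Thus basis elements have length at most $2M$.

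Let $L_M$ be the growth rate of $\mathcal D_M$, and let $\lambda_M$ be its function $\lambda$. Put $H(t)=\max_x\,(f(x)+tx)$. By Lemma \ref{L:alpha}, $H$ is differentiable at 0 with $H'(0)=\alpha$. We claim that, for each fixed real $t$, as $M\to\infty$,
\begin{align}
\log L_M&\ge\log(M/e)+H(0)-o(1),\label{E:LM}\\
\lambda_M(t)&\le\log(M/e)+H(t)+o(1).\label{E:lambdaM}
\end{align}

To prove \eqref{E:LM}, weight $\Sy_m$ by $e^{\tau_0\pk}$. Markov's inequality and \eqref{E:psi}, applied on both sides of $\tau_0$, show that $\pk/m\to\alpha$ in probability under this weighting. Hence at least $m!\,e^{-mI(\alpha)-o(m)}$ members of $\Sy_m$ have $(\alpha+o(1))m$ peaks. Fix a small $\eta>0$ and take $m=\lfloor(1-\eta)M/(1-\alpha)\rfloor$. For large $M$ all these permutations lie in $G_M$, so (G2) gives
\[
\log L_M\ge\log(M/e)+f(\alpha)+\log(1-\eta)-o(1).
\]
Letting $\eta\to0$ proves \eqref{E:LM}.

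To prove \eqref{E:lambdaM}, fix $t$ and $\eta>0$. By compactness, finitely many values of $\tau$ attain the supremum defining $I$ to within $\eta$ throughout $[0,1/2]$. So \eqref{E:psi} and Stirling's formula give an $m_0$, independent of $M$, with the following property. For $m\ge m_0$ and every $x$, at most
\[
\frac1m\Big(\frac me\,e^{-I(x)+2\eta}\Big)^m
\]
members of $\Sy_m$ have exactly $xm$ peaks. If these lie in $G_M$, then $m\le M/(1-x)$. Summing over the possible numbers of peaks gives
\[
g_m:=\sum_{\sigma\in G_M\cap\Sy_m}e^{t\pk(\sigma)}\le\Big(\frac Me\,e^{H(t)+2\eta}\Big)^m
\qquad(m\ge m_0).
\]
Define $z$ by $1/z=(M/e)e^{H(t)+3\eta}$, and enlarge $m_0$ so that $\sum_{m\ge m_0}e^{-\eta m}<e^{-|t|}/2$. As $M\to\infty$, the terms $g_mz^m$ with $1\le m<m_0$ tend to 0. Hence $e^{|t|}\sum_{m\ge1}g_mz^m<1$ for large $M$. Forming a direct sum of $j$ permutations destroys no peaks and creates at most $j$. Therefore, for the class $\mathcal D_M$,
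\[
\sum_{n\ge0}P_n(t)z^n\le\sum_{j\ge0}\Big(e^{|t|}\sum_{m\ge1}g_mz^m\Big)^j<\infty.
\]
So $\lambda_M(t)\le\log(1/z)$, which proves \eqref{E:lambdaM}.

Finally, choose $t>0$ so small that $H(\pm t)<H(0)\pm t\alpha+t\varepsilon/3$. For large $M$, \eqref{E:LM} and \eqref{E:lambdaM} give $\lambda_M(\pm t)<\log L_M\pm t\alpha+t\varepsilon/2$. By Markov's inequality, each of the events $\pk(\sigma)\ge(\alpha+\varepsilon)n$ and $\pk(\sigma)\le(\alpha-\varepsilon)n$ has probability at most $e^{-t\varepsilon n/2+o(n)}$.
\end{proof}

The same classes show that $0.94$ cannot be replaced by $0.80$ in Corollary \ref{C:alt}. The down-up alternating permutations of length $m=2M-2$ lie in $G_M$, and their direct sums are alternating. There are $m!\,(2/\pi)^{m+o(m)}$ of them. By \eqref{E:lambdaM} with $t=0$, the ratio of the two growth rates is at least $(4/\pi)e^{-f(\alpha)}-o(1)$, and $(4/\pi)e^{-f(\alpha)}\approx0.805$.

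\section{Avoiding Arbitrary Sets of Patterns}\label{S:many}

We now show that, up to closure, the range of a limit law is its only constraint. The classes constructed in this section may have infinite bases.

We begin by counting juxtapositions. If the lengths $n_1,\dots,n_r$ of the factors are fixed, then a member of a juxtaposition is determined by the reductions of the factors together with one of $\binom{n}{n_1,\dots,n_r}$ ways to share out the values. Suppose that the classes have growth rates $a_1,\dots,a_r$, with sum $a$. Lengths $n_i=na_i/a+O(1)$ then give $a^ne^{o(n)}$ permutations, and the multinomial theorem shows that the juxtaposition has growth rate $a$. Each of our statistics is additive over the factors up to $O(r)$.

Now juxtapose a fixed large number of copies of a class from (G4), and apply (G2). This yields an absolute constant $c>0$ and, for each $v\in[c,c+2]$, a class $\mathcal V(v)$ with growth rate $v$ and $|\mathcal V(v)_n|\le v^n$ for all $n$.

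\begin{prop}\label{P:fill}
Let $\stat\in\{\des,\ddes,\pk\}$, and suppose that $x$ lies in the support of a limit law of $\stat$. Then every probability measure on $[0,x]$ is a weak limit of limit laws of $\stat$.
\end{prop}

\begin{proof}
Suppose that the given law comes from a class $\C$ with growth rate $L$. Along some infinite sequence of lengths $m$, there are sets $T_m\subseteq\C_m$ with $|T_m|\ge L^me^{-o(m)}$ on which $\stat=(x+o(1))m$ uniformly.

Fix a positive integer $R$ and a probability measure $\nu$ with masses $w_0,\dots,w_R$ at the points $ix/R$. It suffices to find a limit law that is obtained from $\nu$ by moving mass a distance $O(1/R)$, with an absolute implied constant.

Put $\Lambda=RL+c$, and $\Lambda_h=\Lambda+1/h$ for each integer $h\ge1$. For $0\le i\le R$, let $\mathcal U(i,h)$ be the juxtaposition of
\begin{itemize}
\item $i$ copies of $\C$,
\item $\lfloor(R-i)L\rfloor$ copies of the class of increasing permutations, and
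\item the class $\mathcal V(v)$, with $v\in[c,c+2]$ chosen so that the growth rates add up to $\Lambda_h$.
\end{itemize}
Let $\mathcal U(h)=\bigcup_i\mathcal U(i,h)$. By the multinomial theorem, for every $\eta>0$ there is a constant $K_\eta$ such that
\begin{equation}\label{E:uniform}
|\mathcal U(h)_n|\le K_\eta(\Lambda_h+\eta)^n\qquad\text{for all $h$ and $n$.}
\end{equation}

Fix $h$, take a large $m$ from our sequence, and let $n=\lfloor m\Lambda_h/L\rfloor$. In $\mathcal U(i,h)$, fill each copy of $\C$ from $T_m$, give each increasing factor length $\lfloor m/L\rfloor$, and give the remaining entries to $\mathcal V(v)$. This produces a family of $\Lambda_h^ne^{o(n)}$ permutations of length $n$. The increasing factors contribute nothing to $\stat$, and the last factor has $O(n/R)$ entries. So on this family
\[
\stat/n=ix/R+O(1/R).
\]
Choose disjoint subsets of these $R+1$ families, with sizes asymptotically proportional to $w_0,\dots,w_R$. We may do so in such a way that their union $S(h,n)$ still has size $\Lambda_h^ne^{o(n)}$.

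We next build one class that is dominated by such sets at infinitely many lengths. By a diagonal argument, restrict $h$ to an infinite set along which $\mathcal U(h)_n$ is eventually constant for every $n$. The limiting sets form a class $\mathcal U(\infty)$, whose upper growth rate is at most $\Lambda$ by \eqref{E:uniform}. Some juxtaposition of increasing classes and one $\mathcal V(v)$ has growth rate $\Lambda$. Let $\mathcal E$ be its union with $\mathcal U(\infty)$, so that $\mathcal E$ has growth rate $\Lambda$ as well.

Choose $h_1<h_2<\cdots$ and $n_1<n_2<\cdots$ alternately. Since $\Lambda_{h_j}>\Lambda$, we can take $n_j$ so large that $S_j=S(h_j,n_j)$ satisfies $|S_j|\ge j|\mathcal E_{n_j}|$, with the proportions of its parts within $1/j$ of the $w_i$. Then take $h_{j+1}$ so large that $\mathcal U(h)$ agrees with $\mathcal U(\infty)$ up to length $n_j$ for all remaining $h\ge h_{j+1}$.

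Let $\C'$ consist of $\mathcal E$ and all patterns contained in members of the sets $S_j$. For $n_{j-1}<n\le n_j$ we have
\[
\mathcal E_n\subseteq\C'_n\subseteq\mathcal E_n\cup\mathcal U(h_j)_n,
\]
so $\C'$ is a class with growth rate $\Lambda$, by \eqref{E:uniform}. Moreover $\C'_{n_j}=\mathcal E_{n_j}\cup S_j$, and the first of these sets is negligible. Any weak limit along a subsequence of the lengths $n_j$ is the required limit law.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
The class of decreasing permutations shows that the point mass at 1 is a limit law of both $\des$ and $\ddes$. Proposition \ref{P:fill} and reversal give (a).

For (b), let $p^*$ be the supremum of all points in the supports of limit laws of $\pk$. Every weak limit of such laws is supported on $[0,p^*]$. Conversely, Proposition \ref{P:fill} applies with $x$ arbitrarily close to $p^*$, so every probability measure on $[0,p^*]$ is such a limit. Theorem \ref{T:upper} gives $p^*\le b(0)$, and Theorem \ref{T:lower} gives $p^*\ge\alpha$. Complementation gives the result for $\vl$.
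\end{proof}

\section{Avoiding One Pattern}\label{S:one}

\subsection{Arbitrary Patterns}

Two patterns can remove almost all peaks: a member of $\Sy_n(213,312)$ has at most one \cite{BKLPRW}. A single pattern of length at least 3 cannot do this.

\begin{prop}\label{P:floor}
For every pattern $\rho$ of length $m\ge3$, there is an $\eta>0$ such that all but an exponentially small proportion of $\Sy_n(\rho)$ satisfies
\[
\eta n\le\pk(\sigma)\le0.447n.
\]
\end{prop}

\begin{proof}
The upper bound follows from Theorem \ref{T:upper} and (G2). For the lower bound, we show that $L(\rho)>m-1$, and that the avoiders with few peaks grow at a rate barely above $m-1$ at most.

Let $\rho_j=m$ and $\rho_i=1$. After reversing if necessary, assume that $i>j$. Take $\sigma\in\Sy_n(\rho)$ with $n\ge m$. A new maximum cannot create $\rho$ if it has fewer than $j-1$ entries to its left or fewer than $m-j$ to its right. This gives $m-1$ safe insertions, and hence $(m-1)^2$ ways to insert $n+1$ and then $n+2$. For one more way, insert $n+1$ with $m-i$ entries to its right, which is safe, and then insert $n+2$ with $m-j$ entries to its right. A copy of $\rho$ would have to use $n+2$ and every entry after it. Then $n+1$ would play the role of $\rho_i=1$, which is impossible because $m\ge3$. Thus $L(\rho)^2\ge(m-1)^2+1$.

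Next we use Klazar's method of contracting blocks \cite{Klazar}. Fix an integer $q\ge2$, and put $\eta=1/(3q)$ and $N=\lceil n/q\rceil$. For large $n$, a member of $\Sy_n(\rho)$ with at most $\eta n$ peaks can be cut into at most $N$ monotone factors, which we call columns. Cut its values into $N$ intervals of at most $q$ values, which we call rows. The matrix that marks the nonempty cells avoids $\rho$, so (G1) applies to it. The permutation is determined by the directions of the columns and by one word for each row, which lists the columns of that row's values from bottom to top.

Consider a row with $r$ nonempty cells. From its word, repeatedly cut off the shortest prefix that has $m$ distinct letters. If $m$ of these prefixes had the same set of letters, then choosing one entry from each would produce any pattern of length $m$. So there are at most $(m-1)\binom rm$ prefixes. Each prefix without its last letter uses $m-1$ letters, and the remainder of the word uses at most $m-1$.

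Fix $R\ge3$. It follows that a row with $r\le R$ has at most $q^C(m-1)^q$ possible words, where $C$ depends only on $R$ and $m$. A row with $r>R$ has at most $r^q\le R^{qr/R}$ possible words. The numbers $r$ sum to at most $c_\rho N$. So the number of avoiders with at most $\eta n$ peaks is at most
\[
\big(2K_\rho\,q^C(m-1)^qR^{c_\rho q/R}\big)^N.
\]
Take $R$ large and then $q$ large. The $n$th root of this bound then tends to a number as close to $m-1$ as we like, and in particular less than $L(\rho)$.
\end{proof}

\subsection{Sums of Many Short Patterns}

For our last family, we locate the distributions of all six statistics. Let $\occ_\gamma(\sigma)$ be the number of factors of $\sigma$ that reduce to $\gamma$, and write $\|Y\|=(\E[Y^2])^{1/2}$.

\begin{prop}\label{P:sums}
Let $\rho=\rho^{(1)}\oplus\cdots\oplus\rho^{(r)}$, with $r\ge2$ nonempty summands. Put
\[
K=\max_j L(1\oplus\rho^{(j)}\oplus1),\qquad \delta=\frac{\log(25K)}{\log r}.
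\]
If $\sigma$ is uniform in $\Sy_n(\rho)$, then for every $\gamma\in\Sy_\ell$,
\[
\limsup_{n\to\infty}\left\|\frac{\occ_\gamma(\sigma)}{n}-\frac1{\ell!}\right\|\le\binom{\ell}{2}\delta.
\]
\end{prop}

The proof splits an avoider into avoiders of shorter patterns, as in the work of Claesson, Jel\'inek, and Steingr\'imsson \cite{CJS}. It ends with an exchangeable pair argument in the style of Stein \cite{Stein}.

\begin{proof}
Define the \emph{level} of an entry of $\sigma$ to be the largest $j\ge0$ such that the entries below it and to its left contain $\rho^{(1)}\oplus\cdots\oplus\rho^{(j)}$. Levels lie in $\{0,\dots,r-1\}$. The entries of level $j$ avoid $1\oplus\rho^{(j+1)}\oplus1$, since the last entry of a copy would have a higher level.

Call two adjacent entries \emph{blocked} if swapping them creates $\rho$. The new copy uses both entries, in adjacent positions. So, for some $i<r$, each of them lies in summand $i$ or summand $i+1$ of that copy. In $\sigma$ itself, the earlier summands of the copy lie below and to the left of both entries, and the later summands lie above and to the right of both. Since $\sigma$ avoids $\rho$, both entries have level $i-1$ or $i$. Thus the levels in a blocked pair differ by at most 1.

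A permutation is determined by its word of levels in order of position, its word of levels in order of value, and the reduction of each level. By (G2), the number of avoiders with at least $\delta n$ blocked pairs is at most
\[
\big(2^n3^nr^{(1-\delta)n}\big)\cdot r^n\cdot K^n=(6r^2/25)^n.
\]
Since $\rho$ contains $12\cdots r$, (G3) gives $L(\rho)\ge(r-1)^2\ge r^2/4$. So these avoiders form an exponentially small proportion of $\Sy_n(\rho)$.

Now suppose that $\gamma,\gamma'\in\Sy_\ell$ differ by swapping positions $k$ and $k+1$. Let $\Delta=\occ_\gamma-\occ_{\gamma'}$. Let $\Delta_0$ be the same difference, counting only factors whose $k$th and $(k+1)$st entries are not blocked. Swapping those two entries is a bijection from avoiders with a marked unblocked factor $\gamma$ to avoiders with a marked unblocked factor $\gamma'$, and it changes $\Delta$ by $O(\ell)$. Pairing terms under this bijection gives $\E[\Delta\Delta_0]=O(\ell n)$. Also, $|\Delta-\Delta_0|$ is at most the number of blocked pairs. Hence
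\[
\|\Delta\|^2\le\delta n\|\Delta\|+o(n^2),
\]
and so $\|\Delta\|\le\delta n+o(n)$. Any two members of $\Sy_\ell$ are joined by at most $\binom\ell2$ adjacent swaps, and $\sum_\gamma\occ_\gamma=n-\ell+1$. The triangle inequality finishes the proof.
\end{proof}

If the summands have bounded length, then $K$ is bounded, and $\delta\to0$ as $r\to\infty$. This applies, for example, to the patterns $2143\cdots(2r)(2r-1)$, and it gives the last row of Table \ref{Tab:results}. By contrast, every basis element of $\mathcal D_M$ has length greater than $M$, yet the peak density of $\mathcal D_M$ tends to $\alpha$.

We leave two questions open. Is $p^*=\alpha$? Can the avoiders of a single pattern have peak density greater than $1/3$?

\end{document}
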